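\documentclass[12pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cpl}{\mathcal{C}}
\newcommand{\ent}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Quantile regression under dependent censoring with two nonparametric margins: identifiability threshold and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under dependent censoring, the association between the survival and censoring times is identifiable for many parametric margins, but not for unrestricted ones. Enriched asymmetric Laplace distributions connect these two cases, since they exhaust all densities as their Laguerre degree tends to infinity. We determine where along this scale identifiability is lost. Under a Frank copula, with both margins given by infinite Laguerre series, the association and all quantiles are identifiable if the $k$-th weights decay faster than $e^{-b\sqrt k}$ for every $b$. No single value of $b$ suffices. The result needs no covariate and no parametric margin: it is enough that both margins agree with entire functions on some interval. For weights of order $e^{-bk^\kappa}$ with $1/2<\kappa\le1$, and away from independence, the minimax rate for the association and the conditional quantiles is $n^{-1/2}\exp\{c(\log n)^{1/(2\kappa)}\}$, up to the value of $c$. A penalised likelihood estimator attains it adaptively. At independence, no power of $n$ is attainable when $\kappa<1$. Identifiability is also proved for the Gumbel, Gaussian and Clayton families, under a nondegeneracy condition on the true model.
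\end{abstract}

\noindent\textbf{Key words:} Dependent censoring, Copulas, Quantile regression, Laguerre series, Entire functions, Minimax rates

\section{Introduction}
Right censored data record the smaller of a survival time $T$ and a censoring time $C$, and which of the two it is. If the margins are unrestricted, such data cannot distinguish dependent from independent censoring \cite{tsiatis}, and assuming an Archimedean copula does not help \cite{wang}. If both margins are parametric, the parameter of a copula family is often identifiable \cite{czado}. This raises the question of how much of the parametric form is needed.

D'Haen, Van Keilegom and Verhasselt \cite{dhaen} take a step into the gap. In their quantile regression model, the error of $T$ has an enriched asymmetric Laplace (EAL) distribution, built from Laguerre polynomials, while $C$ follows a simple parametric model. They prove identifiability and asymptotic normality for fixed polynomial degrees. The appeal of the EAL family, however, is that its degree may grow, and in the limit it contains every density. Their concluding section asks how much closer one can get to the nonidentifiability result of \cite{tsiatis}, and doubts that the parametric censoring model can be given up.

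The present paper lets the degree be infinite, in both margins. For the Frank family, which covers all values of Kendall's tau in $(-1,1)$ and is the family selected in the data analysis of \cite{dhaen}, we obtain the following.
\begin{enumerate}[(i)]
\item The model with Laguerre weights of order $e^{-w_k}$ is identifiable if $w_k/\sqrt k\to\infty$. It is not identifiable if $w_k/\sqrt k$ is bounded (Theorem \ref{thm:threshold}).
\item On the identifiable side, and for nonzero association, one likelihood estimator recovers the association and the quantiles at rate $n^{-1/2+o(1)}$. For $w_k=bk^\kappa$ we find the exact order of the $o(1)$ term (Theorems \ref{thm:rate} and \ref{thm:lower}).
\item The critical degree of the fitted polynomials is of order $\log^2n$. Beyond it, the margins can absorb a wrong association (Corollary \ref{cor:degree}).
\item Independence is a singular point, at which estimation is much harder (Theorem \ref{thm:lower}).
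\end{enumerate}
Identification comes from complex analysis. If both margins agree with entire functions on an interval, the density of $\min(T,C)$ continues from that interval to a meromorphic function, whose residues are positive integer multiples of the reciprocal of the Frank parameter. Margins that have no singularities cannot imitate those created by the copula. The argument is not tied to Laguerre series, and it covers splines and infinite normal mixtures as well (Theorem \ref{thm:frank}). Singularities of other kinds identify the Gumbel, Gaussian and Clayton parameters (Theorem \ref{thm:other}).

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up the model. Identifiability is treated in Section \ref{sec:idf} and estimation in Section \ref{sec:asy}. Section \ref{sec:concl} discusses the limits of the results. The appendices contain the proofs.

\section{Related literature}\label{sec:lit}
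\subsection{Copula models for dependent censoring}
A known copula determines the margins \cite{zheng}, by an explicit formula in the Archimedean case \cite{rivest}. Letting the copula vary leads to identified sets for quantile regression coefficients \cite{fan}. Point identification of the association has been obtained in two main ways. The first restricts the margins: both are parametric in \cite{czado,dhaen} and in the recent extension to nonparametric generators \cite{jimenez}, one is parametric in \cite{deresa24}, and at least one is known in \cite{schwarz}. The second uses covariates, through regression models for both risks \cite{heckman,lee,deresa25} or through exclusion restrictions \cite{hiabu,tedesco}. In our setting the two margins range separately over an infinite-dimensional class, and covariates may be absent.

Jimenez and Laverny \cite{jimenez} point out, for a sieve of copulas, that identifiability at each finite dimension does not imply stability over the union. Our results quantify this loss of stability for a sieve of margins.

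\subsection{Laguerre expansions and analytic continuation}
The EAL family is due to Kreiss and Van Keilegom, who introduced it for independent censoring; see the account in \cite{dhaen}, and \cite{deketelaere} for interval censoring. The link between root-exponential decay of Laguerre coefficients and analyticity in a parabola is classical \cite{szasz}. So is the use of harmonic measure to quantify analytic continuation; see \cite{batenkov,trefethen20} for recent accounts. Step 3 of Appendix \ref{app:stab} adapts Gonchar's idea that very fast approximation forces a function to be single-valued \cite{gonchar}. Step 2 uses the principle that functions given by quadratures continue along almost all paths \cite{khovanskii}. The likelihood inequality in Appendix \ref{app:rate} is a simple form of the bracketing argument of \cite{wong}.

\section{The model and notation}\label{sec:model}
As in \cite{dhaen}, $T$ and $C$ are logarithmic times, and we observe $Y=\min(T,C)$, $\Delta=I(T\le C)$ and a covariate $X$ that includes an intercept. The case $X=1$ is allowed. We write $\bar F=1-F$, and $Q(p|x)$ for the $p$-th quantile of $T$ given $X=x$. The letters $K$ and $c$ denote positive constants that may change from line to line.

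\subsection{Model formulation}
Let
\begin{equation}\label{eq:model}
T=X^\top\beta+e^{X^\top\gamma}\epsilon_T,\qquad C=X^\top\alpha+e^{X^\top\eta}\epsilon_C,
\end{equation}
where $(\epsilon_T,\epsilon_C)$ is independent of $X$ and has copula $\cpl_\theta$. With $L_k$ the Laguerre polynomials, the functions $e_k(t)=e^{-t/2}L_k(t)$ form an orthonormal basis of $L^2(0,\infty)$. Each error has a density
\begin{equation}\label{eq:eal}
f(y)=\lambda(1-\lambda)\begin{cases}\big\{\sum_{k\ge0}\phi_k\,e_k(\lambda y)\big\}^2,&y>0,\\[2pt]
\big\{\sum_{k\ge0}\tilde\phi_k\,e_k((\lambda-1)y)\big\}^2,&y\le0,\end{cases}
\end{equation}
with its own $\lambda\in(0,1)$ and its own real unit vectors $\phi,\tilde\phi\in\ell^2$, called weights. The model thus has four weight sequences. Finite sequences give the EAL distributions; we do not require continuity at zero. Without a restriction on the weights, \eqref{eq:eal} represents every density with mass $\lambda$ on the negative axis. In all cases $Q(\lambda_T|x)=x^\top\beta$ is a conditional quantile of level $\lambda_T$. We write $\pi$ for the full parameter.

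\subsection{The observable distribution}
Fix a covariate value and let $F$ and $G$ be the continuous conditional distribution functions of $T$ and $C$. We call $(\theta,F,G)$ a \emph{triple}. The data determine $H_\delta(y)=P(Y\le y,\Delta=\delta)$ and $S=1-H_0-H_1$, and
\begin{equation}\label{eq:obs}
\begin{gathered}
S=1-F-G+\cpl_\theta(F,G),\\
dH_1=\{1-\partial_1\cpl_\theta(F,G)\}\,dF,\qquad dH_0=\{1-\partial_2\cpl_\theta(F,G)\}\,dG.
\end{gathered}
\end{equation}
Unless another family is named, $\cpl_\theta$ is the Frank copula, given by $\cpl_0(u,v)=uv$ and
\begin{equation}\label{eq:frank}
e^{-\theta\cpl_\theta(u,v)}=\mathcal A_\theta(u,v):=\frac{e^{-\theta}-e^{-\theta u}-e^{-\theta v}+e^{-\theta(u+v)}}{e^{-\theta}-1},\qquad\theta\ne0.
\end{equation}
It is real analytic in $(\theta,u,v)$ on $\R\times[0,1]^2$ and has a positive density on the closed square. It equals its survival copula, so $S=\cpl_\theta(\bar F,\bar G)$. It is Archimedean with generator $\psi_\theta(u)=\int_u^1g_\theta$, where $g_\theta(u)=\theta/(e^{\theta u}-1)$ and $g_0(u)=1/u$ \cite{nelsen}. Hence $g_\theta(S)\,dH_1=g_\theta(\bar F)\,dF$, which gives the formula of \cite{rivest}: where $S(y)>0$,
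\begin{equation}\label{eq:cg}
\psi_\theta(\bar F(y))=\int_{-\infty}^yg_\theta(S)\,dH_1,\qquad\psi_\theta(\bar G(y))=\int_{-\infty}^yg_\theta(S)\,dH_0.
\end{equation}

\subsection{Entire margins}
Let $\ent_a$ be the set of continuous distribution functions with $0<F(a)<1$ that agree on $(-\infty,a]$ with an entire function, denoted by $F^*$. To the right of $a$, $F^*$ need not equal $F$. From $\binom kj\le k^j/j!$ and the explicit form of $L_k$,
\begin{equation}\label{eq:growth}
|e_k(z)|\le e^{|z|/2}\sum_{j\ge0}\frac{(k|z|)^j}{(j!)^2}\le\exp\big(|z|/2+2\sqrt{k|z|}\big),\qquad z\in\CC.
\end{equation}
The series in \eqref{eq:eal} are therefore entire under the following assumption.
\begin{enumerate}
\item[(E)] Each of the four weight sequences is $O(e^{-b\sqrt k})$ for every $b>0$.
\end{enumerate}
Under (E) the conditional margins are strictly increasing on $\R$, and they belong to $\ent_a$ whenever $a\le\min(x^\top\beta,x^\top\alpha)$.

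\section{Identifiability}\label{sec:idf}
\subsection{Assumptions and identifiability statements}
The basic result uses only the law of $Y$, and only on an interval.

\begin{Theorem}\label{thm:frank}
Let $(\theta_1,F_1,G_1)$ and $(\theta_2,F_2,G_2)$ be Frank triples. Suppose that on some open interval they have the same function $S$, and that on this interval all four margins agree with nonconstant entire functions. Then $\theta_1=\theta_2$. If the two laws of $(Y,\Delta)$ coincide, then also $F_1=F_2$ and $G_1=G_2$ on $\{S>0\}$.
\end{Theorem}

On the Laguerre scale this gives a sharp threshold.

\begin{Theorem}\label{thm:threshold}
Consider model \eqref{eq:model}--\eqref{eq:eal} with a Frank copula.
\begin{enumerate}[(i)]
\item Among the parameters satisfying (E), the law of $(Y,\Delta,X)$ determines $\theta$ and the conditional distributions of $T$ and $C$. In particular, it determines $Q(p|x)$ for all $p$ and almost all $x$.
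\item For every $b>0$ and every compact interval $\Theta$, there are a constant $B$ and a single law of $(Y,\Delta,X)$ with the following property. For each $\theta\in\Theta$, this law is generated by a model with association $\theta$ whose weights are bounded by $Be^{-b\sqrt k}$. Along these models, every quantile $Q(p|x)$ is strictly decreasing in $\theta$.
\end{enumerate}
\end{Theorem}

For other families we need a condition on the true triple, but none on its competitors beyond membership of $\ent_a$. We use the standard parametrisations: $\theta\ge1$ for Gumbel, $|\theta|<1$ for Gaussian and $\theta>0$ for Clayton copulas.
\begin{enumerate}
\item[(N1)] For some real $z_0$, the functions $F^*$ and $G^*$ are nondecreasing on $(-\infty,z_0]$ and have positive derivatives at $z_0$. One of them equals $1$ at $z_0$, and the other is smaller than $1$ there.
\item[(N2)] Continued along some path that avoids the zeros of $F^*G^*$, the function $W=(F^*)^{-\theta}+(G^*)^{-\theta}-1$ reaches a zero whose order $k$ satisfies $k/\theta\notin\mathbb N$.
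\end{enumerate}

\begin{Theorem}\label{thm:other}
Let $(\theta,F,G)$ and $(\theta_2,F_2,G_2)$ be triples from one copula family, with margins in $\ent_a$ and the same law of $(Y,\Delta)$. Then $\theta_2=\theta$ in each of the following cases:
\begin{enumerate}[(i)]
\item the family is Gumbel, $\theta\notin\mathbb N$, and $(F,G)$ satisfies (N1);
\item the family is Gaussian, $\theta>0$, and $(F,G)$ satisfies (N1);
\item the family is Clayton and $(\theta,F,G)$ satisfies (N2).
\end{enumerate}
\end{Theorem}

\subsection{Discussion on the assumptions}
\begin{Remark}[Scope]
Theorem \ref{thm:frank} identifies the model consisting of all pairs of continuous, strictly increasing, piecewise entire margins, since any four such margins are entire on a common interval. An entire function of time is also entire in log-time. This model therefore contains all finite mixtures of log-normal, Weibull and gamma laws, all phase-type laws, and all positive spline hazards, with any number of components or knots. It also contains all normal mixtures whose variances are bounded away from zero. Theorems \ref{thm:frank} and \ref{thm:other} apply at each covariate value separately, so the margins and $\theta$ may depend on $x$ in an arbitrary way.
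\end{Remark}

\begin{Remark}[Normal errors]\label{rem:normal}
Normal errors have weights of order $e^{-bk^{2/3}}$ for some $b>0$, and hence satisfy (E). Indeed, $e_k$ is an eigenfunction of the symmetric operator $\mathcal Lq=-(tq')'+tq/4$, with eigenvalue $k+1/2$. This operator is a cubic polynomial in the Hermite raising and lowering operators, so $\|\mathcal L^Nq\|\le(KN^{3/2})^N$ for a Gaussian function $q$. Thus $|\phi_k|\le(KN^{3/2}/k)^N$, and we take $N$ to be a small multiple of $k^{2/3}$.
\end{Remark}

\begin{Remark}[Conditions (N1) and (N2)]
Consider the default model of \cite{dhaen}, with $F$ of EAL type and $G$ normal. Then $(F^*)'$ is a squared polynomial times an increasing exponential. So $F^*$ reaches $1$ at a unique real point, and (N1) holds unless the polynomial vanishes at that very point.

In the same model, (N2) holds for every irrational $\theta$. The function $G^*$ has infinitely many zeros and $F^*$ has finitely many. Circling a zero of $G^*$ alone multiplies $Z=(G^*)^\theta\{1-(F^*)^{-\theta}\}$ by a dense set of phases. Near that zero $Z$ is small, whereas it is unbounded on vertical lines far to the right. Its values therefore cover an arc of the unit circle. Some branch then takes the value $1$, which means $W=0$.
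\end{Remark}

\section{Asymptotics}\label{sec:asy}
\subsection{Assumptions and notation}
In this section the copula is Frank and $\theta$ lies in a compact interval $\Theta$. The covariate is bounded, with law $P_X$. The vector $(\beta,\gamma,\alpha,\eta,\lambda_T,\lambda_C)$ lies in a compact box on which $0<\lambda_T,\lambda_C<1$. Let $\Pi_m$ be the set of parameters whose weights vanish for $k>m$. For $1/2<\kappa\le1$, $b>0$ and $B\ge1$, let $\Pi(\kappa,b,B)$ be the set of parameters whose weights are bounded in absolute value by $Be^{-bk^\kappa}$.

We write $\rho_\pi$ for the density of $(Y,\Delta)$ given $X$. The Hellinger distance is $d_H(\pi,\pi')=\|\rho_\pi^{1/2}-\rho_{\pi'}^{1/2}\|$, where the $L^2$ norm includes integration over $P_X$. Given i.i.d.\ data, $\ell_n(\pi)=\sum_{i=1}^n\log\rho_\pi(Y_i,\Delta_i|X_i)$. For the quantiles we fix $p\in(0,1)$ and a small $c_0>0$, and assume:
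\begin{enumerate}
\item[(Q)] The density of $\epsilon_T$ is at least $c_0$ within distance $c_0$ of its $p$-th quantile.
\end{enumerate}

\subsection{Stability}
The main tool is a quantitative form of Theorem \ref{thm:frank}. For triples $(\theta,F,G)$ and $(\theta_0,F_0,G_0)$, with observable functions $H_\delta$ and $H_{\delta,0}$, put
\[
d_a=\max_{\delta}\sup_{y\le a}|H_\delta(y)-H_{\delta,0}(y)|,\qquad
M(r)=1+\max_{|z-a|\le r}\big(|F^*-F_0^*|+|G^*-G_0^*|\big)(z).
\]
Convergence of triples with margins in $\ent_a$ means convergence of $\theta$ together with locally uniform convergence of $F^*$ and $G^*$ on $\CC$.

\begin{Theorem}\label{thm:stab}
Let $\cK\subset\Theta\times\ent_a^2$ be sequentially compact and let $h_0>0$. There is a constant $K$ such that
\begin{equation}\label{eq:stab}
|\theta-\theta_0|\le K\varepsilon\,\{M(r)/\varepsilon\}^{K/\sqrt r}\qquad\text{for all }r\ge K,
\end{equation}
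whenever $(\theta_0,F_0,G_0)\in\cK$, $(\theta,F,G)\in\Theta\times\ent_a^2$, $\max(|\theta|,|\theta_0|)\ge h_0$ and $d_a\le\varepsilon\in(0,1]$.
\end{Theorem}

The exponent of $\varepsilon$ tends to one as $r$ grows, and the competing triple is not confined to a compact set.

\begin{Remark}[Normal mixtures]
Suppose there are no covariates and both margins are arbitrary normal mixtures, with a known positive lower bound on the variances. As $|\Phi(u+iv)|\le1+|v|e^{v^2/2}$, each $M(r)$ is bounded over this model. An estimator that minimises, within $1/n$, the supremum distance to the empirical versions of $H_0$ and $H_1$ has $d_a=O_P(n^{-1/2})$. For $\theta_0\ne0$, \eqref{eq:stab} then gives $\hat\theta-\theta_0=O_P(n^{-1/2+\delta})$ for every $\delta>0$.
\end{Remark}

\subsection{Definition of the estimator and rate of convergence}
Let $(\hat m,\hat\pi)$ maximise
\[
\ell_n(\pi)-m\log^2n\qquad\text{over }0\le m\le n,\ \pi\in\Pi_m,
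\]
up to an error of at most one. This is the likelihood method of \cite{dhaen}, with both margins expanded and with a heavier penalty than AIC. It does not use $\kappa$, $b$ or $B$. With $\hat Q$ the fitted quantile function, put
\[
R_n=|\hat\theta-\theta|+\int\min\{1,|\hat Q(p|x)-Q(p|x)|\}\,dP_X(x).
\]

\begin{Theorem}\label{thm:rate}
\begin{enumerate}[(i)]
\item If the true parameter satisfies (E) and (Q), then $R_n\to0$ in probability. If moreover $\theta\ne0$, then $R_n=O_P(n^{-1/2+\delta})$ for every $\delta>0$.
\item There is a constant $K$ such that, for all $\pi\in\Pi(\kappa,b,B)$ satisfying (Q) and $|\theta|\ge c_0$,
\[
P_\pi\Big(R_n>n^{-1/2}\exp\big\{K(\log n)^{1/(2\kappa)}\big\}\Big)\le K/n.
\]
\end{enumerate}
\end{Theorem}

Assumption (Q) is needed only for the quantile term. If $\lambda_T=p$ is fixed and $\mathbb E[XX^\top]$ is nonsingular, the same rates hold for $\hat\beta$, because $\int\min(1,|x^\top v|)\,dP_X\ge c\min(1,\|v\|)$. By Remark \ref{rem:normal}, normal errors give the rate $n^{-1/2}\exp\{K(\log n)^{3/4}\}$.

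\subsection{Lower bounds}
Let $\pi_0$ be the parameter with $\beta=\gamma=\alpha=\eta=0$, $\lambda_T=\lambda_C=1/2$, all weight sequences equal to $(1,0,0,\dots)$, and association $\theta_0$ in the interior of $\Theta$. Both margins are then Laplace distributions. Assume that the parameter box contains this point and allows $\lambda_T$ and $\lambda_C$ to vary around $1/2$.

\begin{Theorem}\label{thm:lower}
There are $\pi_n\in\Pi(\kappa,b,B)$ such that the total variation distance between the laws of the sample under $\pi_n$ and $\pi_0$ tends to zero, while for large $n$ their associations, and their quantiles $Q(p|x)$ at every $x$, differ by at least
\begin{enumerate}[(i)]
\item $n^{-1/2}\exp\{c(\log n)^{1/(2\kappa)}\}$, for any $\theta_0$;
\item $\exp\{-K(\log n)^{2-1/\kappa}\}$, if $\theta_0=0$ and $\kappa<1$.
\end{enumerate}
The associations tend to $\theta_0$, and $\pi_0$ and $\pi_n$ satisfy (Q) if $c_0$ is small and $n$ is large.
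\end{Theorem}

No estimator can be accurate to less than half of these separations under both parameters with probability tending to one. Part (i) thus shows that Theorem \ref{thm:rate}(ii) is minimax optimal up to the constant in the exponent, and that the rate $n^{-1/2}$ is out of reach. Part (ii) shows that the condition $|\theta|\ge c_0$ cannot be dropped, since its bound exceeds every negative power of $n$.

\begin{Corollary}\label{cor:degree}
Let $\pi'$ satisfy (E), let $h>0$, and put $\omega_m=\inf\{d_H(\pi,\pi'):\pi\in\Pi_m,\ |\theta-\theta'|\ge h\}$. Then $\omega_m\ge e^{-K\sqrt m}$ for all $m\ge1$. If $\pi'=\pi_0$ and $h$ is small, then also $\omega_m\le Ke^{-c\sqrt m}$.
\end{Corollary}

Hence a wrong association stays at distance $n^{-o(1)}$ from the truth when $m=o(\log^2n)$. It can be undetectable once $m$ is a large multiple of $\log^2n$.

\section{Concluding remarks}\label{sec:concl}
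Neither margin has to be parametric for the association to be estimable at almost the parametric rate. What is needed is analytic regularity, and Theorem \ref{thm:threshold} measures how much. This remains a substantive assumption. Since the EAL family is dense, the data cannot refute (E), and the theorem shows that a slight weakening destroys identifiability. Without covariate restrictions, an estimated association is the one under which the margins look most regular.

Several questions are left open. The sharp threshold and the rates are proved for the Frank family only; for the other three families we prove identifiability. We do not determine the constant in the exponent, a limit distribution, or an upper bound matching Theorem \ref{thm:lower}(ii). The constant in Theorem \ref{thm:stab} comes from a compactness argument, so the results give no numerical guidance at a given sample size.

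\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Appendix: Auxiliary lemmata}
We use four classical facts.
\begin{enumerate}
\item[(F1)] \emph{Borel's theorem} \cite{borel}. If $h_1,\dots,h_N$ are entire and no difference $h_i-h_j$ with $i\ne j$ is constant, then $e^{h_1},\dots,e^{h_N}$ are linearly independent over $\CC$.
\item[(F2)] \emph{The two-constants theorem} \cite{ransford}. Let $E$ be bounded and holomorphic on a bounded domain, with boundary values of modulus at most $m_1$ on a boundary arc and at most $m_2$ elsewhere. Then $|E(z)|\le m_1^{\omega}m_2^{1-\omega}$, where $\omega$ is the harmonic measure of the arc at $z$. For the disc $|z-a|<r$ slit along $(a-r,a]$, the square root map shows that the circle has harmonic measure at most $2\sqrt{|z-a|/r}$.
\item[(F3)] \emph{Bernstein's estimates} \cite{trefethen13}. A function that is holomorphic and bounded by one on a complex neighbourhood $U$ of $[0,1]$ is within $Ke^{-cN}$ of a polynomial of degree $N$ on $[0,1]$, where $K$ and $c$ depend only on $U$. A polynomial of degree $N$ bounded by one on $[0,1]$ is bounded by $7^N$ on the unit circle, so its absolute coefficients sum to at most $e^{3N}$.
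\item[(F4)] \emph{Laguerre functions} \cite{szego}. We have $|e_k|\le1$ on $[0,\infty)$, $e_k'=-e_k/2-\sum_{j<k}e_j$, $te_k=(2k+1)e_k-(k+1)e_{k+1}-ke_{k-1}$, and
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\sigma t}e_k(t)\,dt=\frac{(\sigma-1/2)^k}{(\sigma+1/2)^{k+1}},\qquad\sigma>0.
\end{equation}
\end{enumerate}

Given a triple $(\theta_0,F_0,G_0)$ with observable functions $S_0$ and $H_{\delta,0}$, and any $\theta$, define $F^\theta$ and $G^\theta$ on $\{S_0>0\}$ by inserting $S_0$ and $H_{\delta,0}$ into \eqref{eq:cg}. Then $(F^{\theta_0},G^{\theta_0})=(F_0,G_0)$. Adding the two equations gives
\begin{equation}\label{eq:twin}
\cpl_\theta(\bar F^\theta,\bar G^\theta)=S_0.
\end{equation}

\begin{Lemma}\label{lem:real}
Let $\theta,\theta_0\in\Theta$ and $S_0(y_1)\ge s_0>0$. For every triple $(\theta,F,G)$ we have, on $(-\infty,y_1]$,
\[
|F^\theta-F_0|\le K|\theta-\theta_0|,\qquad|F-F^\theta|\le Kd_{y_1},
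\]
and likewise for $G$. The constant depends only on $\Theta$ and $s_0$.
\end{Lemma}
\begin{proof}
The functions $g_\theta(u)$ and $\psi_\theta^{-1}(j)$ are jointly smooth for $u\in[s_0/2,1]$ and bounded $j\ge0$. This gives the first bound. The second is trivial if $d_{y_1}>s_0/4$. Otherwise $S\ge s_0/2$ on $(-\infty,y_1]$, and
\[
\psi_\theta(\bar F(y))-\psi_\theta(\bar F^\theta(y))=\int_{-\infty}^y\{g_\theta(S)-g_\theta(S_0)\}\,dH_1+\int_{-\infty}^yg_\theta(S_0)\,d(H_1-H_{1,0}).
\]
Both terms are $O(d_{y_1})$. For the second one, integrate by parts and use that $g_\theta(S_0)$ is bounded and monotone.
\end{proof}

\begin{Lemma}\label{lem:hell}
If $\pi$ and $\pi'$ differ only in their weights, by at most $\delta$ in $\ell^2$, then their conditional distribution functions differ by at most $2\delta$, and $d_H(\pi,\pi')\le K\delta$.
\end{Lemma}
\begin{proof}
By Parseval's identity, the square roots of the marginal densities differ by at most $\delta$ in $L^2$. This gives the first claim. The square root of the density of $(T,C)$ is the product of these roots and the root of the copula density at $(F,G)$. The latter root is bounded and Lipschitz, uniformly over $\Theta$. So the laws of $(T,C)$ are within Hellinger distance $K\delta$, and passing to $(Y,\Delta)$ cannot increase this distance.
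\end{proof}

To \emph{truncate} at $m$ means to delete the weights with $k>m$ and renormalise. This moves a sequence by at most twice the norm of the deleted part.

\begin{Lemma}\label{lem:coef}
Let $\chi$ be holomorphic and bounded by one on a complex neighbourhood $U$ of $[0,1]$, and let $\nu>0$. The $k$-th Laguerre coefficient of $e^{-\nu t/2}\chi(e^{-\nu t})$ is at most $K\exp(-c\sqrt{k/\nu})$ in modulus. Here $c$ depends only on $U$, and $K$ is locally bounded in $\nu$.
\end{Lemma}
\begin{proof}
Replace $\chi$ by the polynomial of degree $N$ from (F3). This changes the coefficient by at most $Ke^{-cN}$. The new function is a combination of the exponentials $e^{-\sigma t}$ with $\sigma=(j+1/2)\nu$ and $0\le j\le N$, whose absolute coefficients sum to at most $Ke^{3N}$. For large $N$, all these $\sigma$ satisfy $|\sigma-1/2|/(\sigma+1/2)\le e^{-1/(2N\nu)}$. By \eqref{eq:laplace}, the coefficient is at most $K(e^{-cN}+e^{3N-k/(2N\nu)})$. Take $N=\lfloor\frac13\sqrt{k/\nu}\rfloor$.
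\end{proof}

\section{Appendix: Identifiability proofs (Theorems \ref{thm:frank}--\ref{thm:other})}
\subsection{Identification of the Frank parameter}\label{app:frank}
We denote the margins and their entire continuations by the same letters. The continuations are strictly increasing on the given interval. Hence
\begin{equation}\label{eq:nonconst}
j\bar F+l\bar G\ \text{ is nonconstant for all integers }j,l\ge0\text{ with }j+l>0.
\end{equation}
For $\theta\ne0$, the function $A=\mathcal A_\theta(\bar F,\bar G)$ is entire and equals $e^{-\theta S}$ on the interval.

We first show that \emph{$A$ has a zero}. Otherwise $A=e^h$ with $h$ entire, and \eqref{eq:frank} is a linear relation, with nonzero coefficients, between the exponentials of
\[
0,\quad-\theta\bar F,\quad-\theta\bar G,\quad-\theta(\bar F+\bar G),\quad h.
\]
Group these exponents into classes modulo constants. By \eqref{eq:nonconst}, each of $0$ and $-\theta(\bar F+\bar G)$ can share its class only with $h$, and they cannot both do so. One of them is therefore alone in its class, which contradicts (F1).

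Now let $\theta_1\ne0$; if both parameters vanish there is nothing to prove. If $\theta_2=0$, then $A_1=\exp(-\theta_1\bar F_2\bar G_2)$ on $\CC$, and $A_1$ has no zero. So $\theta_2\ne0$. The identity
\[
\frac{A_1'}{\theta_1A_1}=-S'=\frac{A_2'}{\theta_2A_2}
\]
extends from the interval to an identity of meromorphic functions. Compare residues at a zero of $A_1$ of order $k_1$. Then $A_2$ has a zero of some order $k_2\ge1$ there, and $k_1/\theta_1=k_2/\theta_2$. In particular $\theta_1$ and $\theta_2$ have the same sign, and $A_1^{k_2}=A_2^{k_1}$ on $\CC$.

Expand both powers by \eqref{eq:frank}. By \eqref{eq:nonconst}, each side has exactly one term with a constant exponent. By (F1) these two terms are equal, so $(1-e^{\theta_1})^{-k_2}=(1-e^{\theta_2})^{-k_1}$. Thus $\theta^{-1}\log|1-e^\theta|$ takes the same value at $\theta_1$ and $\theta_2$. This function equals $1-v(\theta)$ for $\theta>0$ and $v(-\theta)$ for $\theta<0$, where $v(t)=-t^{-1}\log(1-e^{-t})$. As a product of two positive, strictly decreasing functions, $v$ is injective. Hence $\theta_1=\theta_2$, and the margins follow from \eqref{eq:cg}. This proves Theorem \ref{thm:frank}.\qed

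\subsection{The threshold}\label{app:threshold}
Part (i) of Theorem \ref{thm:threshold} follows by applying Theorem \ref{thm:frank} at almost every $x$, since $S>0$ on $\R$ under (E).

For part (ii), the map $\delta_\theta(u)=\cpl_\theta(u,u)^{1/2}$ is a bijection of $[0,1]$. It is jointly analytic in $(\theta,u)$, with positive derivative in $u$. At $u=0$ this holds because $\cpl_\theta(u,u)/u^2$ is analytic and tends to the copula density at the origin. Fix $\theta_0\in\Theta$ and put $\Psi_\theta=\delta_\theta^{-1}\circ\delta_{\theta_0}$, which has the same properties.

Let $F_0$ have density $(s/4)e^{-s|y|/2}$. Give both $T$ and $C$ the survival function $\bar F^\theta=\Psi_\theta(\bar F_0)$, for every $x$, and join them by $\cpl_\theta$. Then $S=\delta_{\theta_0}(\bar F_0)^2$, and $H_0=H_1=(1-S)/2$ by symmetry. So the observable law does not depend on $\theta$.

The margin has the form \eqref{eq:eal} with $\lambda=1-\Psi_\theta(1/2)$. Its weights $\phi_k$ are the Laguerre coefficients of
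\begin{equation}\label{eq:q}
q_\theta(t)=e^{-\nu t/2}\chi(e^{-\nu t}),\qquad\nu=\frac s{2\lambda},\qquad\chi(w)=\Big\{\frac{s\,\Psi_\theta'(w/2)}{4\lambda(1-\lambda)}\Big\}^{1/2}.
\end{equation}
For $\tilde\phi_k$, replace $\nu$ by $s/\{2(1-\lambda)\}$ and $w/2$ by $1-w/2$. The functions $\chi$ are holomorphic and uniformly bounded on a neighbourhood of $[0,1]$ that depends on neither $\theta\in\Theta$ nor $s\le1$. By Lemma \ref{lem:coef}, the weights are $O(\exp(-c\sqrt{k/s}))$ uniformly in $\theta$, with $c$ independent of $s$. Choose $s$ with $c/\sqrt s\ge b$.

The statement on quantiles follows from
\begin{equation}\label{eq:mono}
\partial_\theta\Psi_\theta(u)<0,\qquad0<u<1.
\end{equation}
To prove this, note that $\partial_\theta\log g_\theta(u)=1/\theta-u/(1-e^{-\theta u})$, read as $-u/2$ at $\theta=0$, is strictly decreasing in $u$. So is its $g_\theta$-weighted mean over $(u,1)$, which is $\mu(u)=\partial_\theta\log\psi_\theta(u)$. Put $v=\cpl_\theta(u,u)<u$. Differentiating $\psi_\theta(v)=2\psi_\theta(u)$ gives $g_\theta(v)\,\partial_\theta v=2\psi_\theta(u)\{\mu(v)-\mu(u)\}>0$, and \eqref{eq:mono} follows.\qed

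\subsection{The Gumbel and Gaussian cases}
We drop the stars and suppose, by symmetry, that $F(z_0)=1>G(z_0)$. Formulae \eqref{eq:obs} continue $S$, $H_1'$ and $H_0'$ analytically to $(-\infty,z_0)$, where $S>0$ and $H_1',H_0'\ge0$. As long as $(F_2,G_2)$ stays in $(0,1)^2$, the same formulae hold for the second triple. They force $F_2',G_2'\ge0$ and $\bar F_2,\bar G_2\ge S$. So $(F_2,G_2)$ cannot leave the open square before $z_0$.

Let $u\to1$, with $v$ in a compact subset of $(0,1)$. For the Gumbel copula,
\begin{equation}\label{eq:gumbel}
\partial_1\cpl_\theta(u,v)\asymp(1-u)^{\theta-1},\qquad1-\partial_2\cpl_\theta(u,v)\asymp(1-u)^\theta.
\end{equation}
For the Gaussian copula, $\partial_1\cpl_\theta$ tends to $0$ if $\theta>0$ and to $1$ if $\theta<0$, and
\begin{equation}\label{eq:gauss}
1-\partial_2\cpl_\theta(u,v)=\bar\Phi\big(\{\Phi^{-1}(u)-\theta\Phi^{-1}(v)\}/\sqrt{1-\theta^2}\big)\to0.
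\end{equation}
With $t=z_0-y\downarrow0$, the first triple thus gives $H_1'\to F'(z_0)>0$, $H_0'\to0$ and $S\asymp t$.

Consequently at least one of $\bar F_2$ and $\bar G_2$ vanishes at $z_0$, and any such zero is simple. If only $\bar G_2$ vanished, $H_1'$ would tend to zero. Suppose that both vanish. For a Gaussian or independence copula, which has no tail dependence, we would get $S=o(t)$. For a Gumbel copula with $\theta_2>1$, $\partial_2\cpl_{\theta_2}(F_2,G_2)$ would tend to $[1+\{F_2'(z_0)/G_2'(z_0)\}^{\theta_2}]^{1/\theta_2-1}<1$, so $H_0'$ would not tend to zero. Hence $\bar F_2\asymp t$ and $G_2(z_0)<1$. Let $l\ge0$ be the order of vanishing of $G_2'$ at $z_0$.

In the Gumbel case, \eqref{eq:gumbel} gives $t^\theta\asymp H_0'\asymp t^{l+\theta_2}$, so $\theta=l+\theta_2$. If $l\ge1$, the two expressions for $H_1'$ give
\[
F_2'-F'=F_2'\,\partial_1\cpl_{\theta_2}(F_2,G_2)-F'\,\partial_1\cpl_\theta(F,G)\asymp t^{\theta_2-1}.
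\]
This is impossible, because the left side is entire and $\theta_2$ is not an integer.

In the Gaussian case put $\Lambda=\log(1/t)$. Apply the expansion $\log\bar\Phi(w)=-w^2/2-\log w+O(1)$, first to obtain $\Phi^{-1}(F_2)^2/2=\Lambda-\frac12\log\Lambda+O(1)$, and then in \eqref{eq:gauss}. For some real $c'$, this gives
\[
\log H_0'=-\Big(l+\frac1{1-\theta_2^2}\Big)\Lambda+c'\sqrt\Lambda+\frac{\theta_2^2}{2(1-\theta_2^2)}\log\Lambda+O(1).
\]
The first triple gives an expansion of the same form. The coefficients of $\log\Lambda$ show that $\theta_2^2=\theta^2$. Finally, $\theta_2<0$ would give $H_1'\to0$.\qed

\subsection{The Clayton case}
Again we drop the stars. Put $U=F'F^{-\theta-1}W^{-1/\theta-1}$, and define $W_2$ and $U_2$ in the same way from the second triple. By \eqref{eq:obs},
\[
W^{-1/\theta}-W_2^{-1/\theta_2}=F+G-F_2-G_2,\qquad U-U_2=F'-F_2'.
\]
Continue these identities along the path of (N2), with small detours around isolated zeros, into a small punctured disc around its endpoint $z_0$. The first identity shows that $|W_2|\asymp|z-z_0|^{k\theta_2/\theta}$ there.

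We claim that $F_2^{-\theta_2}$ and $G_2^{-\theta_2}$ are single-valued on the punctured disc. This is clear if $F_2(z_0)G_2(z_0)\ne0$. Otherwise, since their sum tends to one, $F_2$ and $G_2$ vanish at $z_0$ to the same order $j$. Then $1+(F_2/G_2)^{\theta_2}$ is holomorphic at $z_0$, and its modulus is asymptotic to $|F_2|^{\theta_2}$. So $j\theta_2$ is an integer, which proves the claim.

It follows that $W_2$ is holomorphic at $z_0$, with a zero of order $k\theta_2/\theta$. One turn around $z_0$ multiplies both $U$ and $U_2$ by $e^{-2\pi ik/\theta}\ne1$. Their difference is entire, so it vanishes. Hence $F=F_2$, and in the same way $G=G_2$. On $(-\infty,a]$, the identity $U=U_2$ now gives $(W^{-1/\theta}/F)^{1+\theta}=(W^{-1/\theta}/F)^{1+\theta_2}$. Since $W^{-1/\theta}<F$ there, $\theta=\theta_2$.\qed

\section{Appendix: Stability proof (Theorem \ref{thm:stab})}\label{app:stab}
For $\tau=(\theta_0,F_0,G_0)\in\cK$ and $\theta\in\Theta$, define on $(-\infty,a]$
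\[
D_{\tau,\theta}=(F^\theta-F_0,\ G^\theta-G_0)/(\theta-\theta_0),
\]
to be read as a derivative when $\theta=\theta_0$. Pairs carry the maximum norm. Put $y_0=a-1$.

\medskip\noindent\textbf{Step 1: unless $\theta=\theta_0=0$, $D_{\tau,\theta}$ does not agree near $y_0$ with a pair of entire functions.}
Suppose that it does. If $\theta\ne\theta_0$, then $F^\theta$ and $G^\theta$ agree near $y_0$ with nonconstant entire functions, and \eqref{eq:twin} contradicts Theorem \ref{thm:frank}. If $\theta=\theta_0\ne0$, differentiate $e^{-\theta S_0}=\mathcal A_\theta(\bar F^\theta,\bar G^\theta)$ with respect to $\theta$ at $\theta_0$. With $A=\mathcal A_{\theta_0}(\bar F_0^*,\bar G_0^*)$, this shows that $S_0A$ has an entire continuation. So $S_0$ continues to a meromorphic function on $\CC$, whose derivative has no residues. But that derivative is $-A'/(\theta_0A)$, and $A$ has a zero by Appendix \ref{app:frank}.

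The exception is real: for $\theta=\theta_0=0$ the first component is $\bar F_0(F_0-H_{1,0})/2$, which is entire. This is the source of Theorem \ref{thm:lower}(ii).

\medskip\noindent\textbf{Step 2: continuation around large discs.}
Let $(\tau_j,\theta_j)\to(\tau,\theta)$ in $\cK\times\Theta$, and let $r>0$. We claim that there is a path $\Gamma$ from $y_0$ that contains a closed loop around the disc $|z-a|\le r$, and a finite chain of discs along $\Gamma$, with the following property. For large $j$, the functions $D_{\tau_j,\theta_j}$ continue along the chain, are uniformly bounded on it, and converge on it to $D_{\tau,\theta}$.

By \eqref{eq:frank}, $S_0=-\theta_0^{-1}\log A$, and $H_{1,0}'$ is an entire function divided by $A$. Moreover,
\begin{equation}\label{eq:quad}
\bar F^\theta=-\theta^{-1}\log\{1+(e^{-\theta}-1)e^{-J}\},\qquad J(z)=\int_{-\infty}^{y_0}g_\theta(S_0)\,dH_{1,0}+\int_{y_0}^zg_\theta(S_0)H_{1,0}',
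\end{equation}
and similarly for $G^\theta$. The only obstacles to continuation are therefore the zeros of $A$, of $1/g_\theta(S_0)$, and of the arguments of the logarithms defining $F^\theta$ and $G^\theta$. Each of these four functions continues along any path that avoids the zeros of the preceding ones. None vanishes at $y_0$, so its zeros are isolated.

Start with a polygonal path that goes once around the disc $|z-a|\le r+1$ and then crosses itself transversally. Every path sufficiently close to it contains a loop around the smaller disc. Four successive small deformations give a path $\Gamma$ that avoids all obstacles for $(\tau,\theta)$. Cover it by a chain of small closed discs that also avoid them.

By monotonicity, the margins of $\tau_j$ converge uniformly on $(-\infty,a]$, so the first integral in \eqref{eq:quad} converges. All other ingredients converge uniformly on the chain. Thus, for large $j$ and for $\vartheta$ in a small complex disc around $\theta$, the functions $F^\vartheta$ and $G^\vartheta$ belonging to $\tau_j$ are holomorphic in $(z,\vartheta)$ along the chain, and they converge uniformly. If $\theta_0$ or $\theta$ is zero, the argument of the corresponding logarithm is uniformly close to one and the singularity in the parameter is removable, so this remains true. The claim is now immediate if $\theta\ne\theta_0$. If $\theta=\theta_0$, it follows from Cauchy's formula in $\vartheta$, because $D_{\tau_j,\theta_j}$ is a divided difference of $\vartheta\mapsto(F^\vartheta,G^\vartheta)$.

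\medskip\noindent\textbf{Step 3: $D_{\tau,\theta}$ is hard to approximate.}
We show that there is a constant $K_0$ such that, for all $\tau\in\cK$ and $\theta\in\Theta$ with $\max(|\theta|,|\theta_0|)\ge h_0$, and all pairs $E$ of entire functions,
\begin{equation}\label{eq:hard}
\sup_{[a-2,a]}|E-D_{\tau,\theta}|\ge\Big(2+\max_{|z-a|\le K_0}|E(z)|\Big)^{-K_0}.
\end{equation}
Otherwise there are $\tau_j$, $\theta_j$ and $E_j$ for which the left side is less than $M_j^{-j}$, where $M_j=2+\max_{|z-a|\le j}|E_j|$. Passing to a subsequence, $(\tau_j,\theta_j)\to(\tau,\theta)$, and the two limiting associations are not both zero.

Fix $r$ and take $\Gamma$ from Step 2. For large $j$, $|E_j-D_{\tau_j,\theta_j}|$ is at most $KM_j$ on the chain and at most $M_j^{-j}$ on a real segment around $y_0$. Apply (F2) successively in the discs of the chain. This gives an $\omega>0$, independent of $j$, such that
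\[
|E_j-D_{\tau_j,\theta_j}|\le KM_j^{1-j\omega}\to0\qquad\text{uniformly along }\Gamma.
\]
So the $E_j$ are uniformly bounded on $\Gamma$, and by the maximum principle also on $|z-a|\le r$. As $r$ is arbitrary, Montel's theorem gives a subsequence with an entire limit. This limit equals $D_{\tau,\theta}$ near $y_0$, contradicting Step 1.

\medskip\noindent\textbf{Step 4: conclusion.}
Put $h=|\theta-\theta_0|$. We may assume $h\ge\varepsilon$. Let $E=(F^*-F_0^*,\ G^*-G_0^*)/(\theta-\theta_0)$. By compactness $S_0(a)$ is bounded away from zero on $\cK$, so Lemma \ref{lem:real} gives
\[
|E-D_{\tau,\theta}|\le K\varepsilon/h\quad\text{and}\quad|E|\le K\qquad\text{on }(-\infty,a].
\]
On $|z-a|\le r$ we have $|E|\le M(r)/\varepsilon$. For $r>K_0$, (F2) on the slit disc yields $|E|\le K\{M(r)/\varepsilon\}^{2\sqrt{K_0/r}}$ on $|z-a|\le K_0$. Inserting these bounds into \eqref{eq:hard} gives $\varepsilon/h\ge c\{M(r)/\varepsilon\}^{-K/\sqrt r}$, which is \eqref{eq:stab}.\qed

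\section{Appendix: Proofs of the rates (Theorems \ref{thm:rate} and \ref{thm:lower})}\label{app:rate}
\subsection{The fitted distribution}
Let $m_n$ be the smallest degree beyond which each true weight sequence has norm at most $n^{-2}$. Then $m_n=o(\log^2n)$ under (E), and $m_n\le K(\log n)^{1/\kappa}$ on $\Pi(\kappa,b,B)$. Let $\pi_*$ be the truncation of the true $\pi$ at $m_n$. By Lemma \ref{lem:hell}, $d_H(\pi,\pi_*)\le Kn^{-2}$. At a cost of $K/n$ in probability, we may therefore suppose that the sample comes from $\pi_*$. Throughout, $n$ is large.

For $k\le m$ and $t\ge0$, (F4) and \eqref{eq:growth} give $|e_k(t)|\le\min(1,e^{4m-t/4})$. The same bound, multiplied by $m+1$, holds for $|e_k'(t)|$. Take two elements of $\Pi_m$ that differ by at most $\delta$ in each coordinate. For $|y-x^\top\beta|>K\delta$, the mean value theorem bounds the difference of their conditional densities of $T$ by
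\[
K\delta(m+1)^4(1+|y|)\min\big(1,e^{K(m+1)-|y|/K}\big).
\]
For the remaining $y$, both densities are at most $K(m+1)$. The resulting bound has integral at most $K\delta(m+1)^6$, and the same holds for $C$. Since $\partial_1\cpl_\theta$ and $\partial_2\cpl_\theta$ are Lipschitz in all arguments, \eqref{eq:obs} gives a bound of the same size for the densities of $(Y,\Delta)$.

Now take $\delta=n^{-8}$. For each $m\le n$ we obtain at most $\exp\{K(m+1)\log n\}$ functions $\bar\rho$ with $\int\bar\rho\le1+1/n$, such that every $\rho_{\pi'}$ with $\pi'\in\Pi_m$ lies below one of them. For these,
\[
\mathbb E(\bar\rho/\rho_{\pi_*})^{1/2}\le1+\frac1{2n}-\frac12\|\bar\rho^{1/2}-\rho_{\pi_*}^{1/2}\|^2,\qquad\|\bar\rho^{1/2}-\rho_{\pi'}^{1/2}\|^2\le\frac1n.
\]
Apply Markov's inequality to the product of the $n$ square-root ratios, and take a union bound. With probability at least $1-1/n$, for all $m\le n$ and $\pi'\in\Pi_m$,
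\[
\ell_n(\pi')-\ell_n(\pi_*)\le-\frac n2d_H^2(\pi',\pi_*)+K(m+1)\log n.
\]
At $(\hat m,\hat\pi)$ the left side is at least $(\hat m-m_n)\log^2n-1$. Hence, with probability at least $1-K/n$ under $\pi$,
\begin{equation}\label{eq:fit}
\hat m\le2m_n+1,\qquad d_H(\hat\pi,\pi)\le\varepsilon_n:=n^{-1/2}\log^2n.
\end{equation}

\subsection{The association and the quantiles}
Choose $a$ below all possible values of $x^\top\beta$ and $x^\top\alpha$. Let $\cK$ be the set of true conditional triples, with $x$ in the support of $X$ and, for part (ii), with $\pi$ ranging over $\Pi(\kappa,b,B)$. By \eqref{eq:growth} and dominated convergence, $\cK$ is sequentially compact. For $r\ge1$ and $|z-a|\le r$, the same bound gives
\[
|F^*(z)|\le Ke^{Kr}\Big(1+\sum_k|\tilde\phi_k|e^{K\sqrt{kr}}\Big)^2,
\]
and likewise for $G^*$. The logarithm of the right side is finite under (E). It is at most
\begin{equation}\label{eq:M}
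K(r+\sqrt{mr})\ \text{ on }\Pi_m,\qquad Kr^{\kappa/(2\kappa-1)}\ \text{ on }\Pi(\kappa,b,B).
\end{equation}

Work on the event \eqref{eq:fit}. Let $d(x)$ be the total variation distance between the fitted and the true law of $(Y,\Delta)$ given $X=x$. Then $\int d\,dP_X\le\varepsilon_n$, so $d(x)\le\varepsilon_n$ for some $x$. We apply Theorem \ref{thm:stab} at this $x$.

In part (i), $\log M(r)=o(\log n)$ for each fixed $r$. If $\theta\ne0$, take $h_0=|\theta|$ and $r$ large to get $|\hat\theta-\theta|\le n^{-1/2+\delta}$ for large $n$. If $\theta=0$, the same argument excludes $|\hat\theta|\ge h_0$ for any fixed $h_0>0$.

In part (ii), take $h_0=c_0$ and $r=(\log n)^{2-1/\kappa}$. By \eqref{eq:M}, $\log\{M(r)/\varepsilon_n\}\le K\log n$. Since $\log n/\sqrt r=(\log n)^{1/(2\kappa)}$, inequality \eqref{eq:stab} gives the stated bound for $\hat\theta$.

Finally, choose $y_1$ above all values of $Q(p|x)+c_0e^{x^\top\gamma}$. By compactness of the set of true parameters, this is possible, and $P(Y>y_1|X=x)$ is bounded away from zero. Lemma \ref{lem:real} shows that the fitted and the true conditional distribution functions of $T$ differ on $(-\infty,y_1]$ by at most $K\{|\hat\theta-\theta|+d(x)\}$. By (Q), a bound of the same form holds for $\min\{1,|\hat Q(p|x)-Q(p|x)|\}$. Integrating over $x$ proves Theorem \ref{thm:rate}.\qed

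\subsection{Lower bounds}
Use the family of Appendix \ref{app:threshold} with $s=1$ and $\theta=\theta_0+h$, for small $h>0$. All its members have the observable law of $\pi_0$, and $q_{\theta_0}=e_0$. Differentiating \eqref{eq:q} gives
\[
\partial_\theta q_\theta(t)=e^{-\nu t/2}\{\chi_1(e^{-\nu t})+t\chi_2(e^{-\nu t})\},
\]
with $\chi_1$ and $\chi_2$ holomorphic and uniformly bounded near $[0,1]$. Lemma \ref{lem:coef} and the recurrence for $te_k$ in (F4) then give, for all four weight sequences,
\begin{equation}\label{eq:lip}
|\phi_k-I(k=0)|\le Khe^{-c\sqrt k}.
\end{equation}
Let $\pi_{h,m}$ be the truncation of this model at $m$. By Lemma \ref{lem:hell}, for some $c_1>0$,
\begin{equation}\label{eq:close}
d_H(\pi_{h,m},\pi_0)\le Khe^{-c_1\sqrt m},
\end{equation}
and the margins of $\pi_{h,m}$ are within the same distance of $F^\theta$. By \eqref{eq:lip}, their densities converge uniformly to the Laplace density as $h\to0$, uniformly in $m$. This gives (Q). Together with \eqref{eq:mono}, it also shows that the $p$-th quantiles under $\pi_{h,m}$ and $\pi_0$ differ by at least $ch$ when $m$ is large and $h$ is small. It remains to choose $h$ and $m$ such that $\pi_{h,m}\in\Pi(\kappa,b,B)$ and $nd_H^2(\pi_{h,m},\pi_0)\to0$.

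\medskip\noindent\textbf{Part (i).}
Take $m=\lfloor\{\log n/(4b)\}^{1/\kappa}\rfloor$ and $h=n^{-1/2}e^{c_1\sqrt m/2}$. Then $nd_H^2\to0$ by \eqref{eq:close}. As $\kappa>1/2$, we have $h=n^{-1/2+o(1)}$. So for $1\le k\le m$ the weights are at most $Kh\le n^{-1/4}\le e^{-bk^\kappa}$.

\medskip\noindent\textbf{Part (ii).}
For $\theta_0=0$, solving $\cpl_h(\Psi_h,\Psi_h)=u^2$ gives
\[
\Psi_h(u)=-h^{-1}\log\Big\{1-hu\sqrt{\xi(h)\xi(hu^2)}\Big\},\qquad\xi(w)=(1-e^{-w})/w.
\]
Thus $\Psi_h(u)=u\{1+O(h^{1/2})\}$ on the complex disc $|u|\le3h^{-1/4}$, and by Cauchy's estimate $\Psi_h'=1+O(h^{1/2})$ on $|u|\le2h^{-1/4}$. In \eqref{eq:q} we therefore have $\nu=1+O(h^{1/2})$, and $\chi$ is holomorphic and bounded by $2$ on $|w|\le h^{-1/4}$. With $\Lambda=\log(1/h)$, its $j$-th Taylor coefficient is at most $2e^{-j\Lambda/4}$ in modulus. By \eqref{eq:laplace}, for $k\ge1$ and large $\Lambda$,
\[
|\phi_k|\le4e^{-k\Lambda/4}+2\sum_{j\ge1}e^{-j\Lambda/4-k/(3j)}\le\tfrac12e^{-\sqrt{k\Lambda}/3}.
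\]
The last step uses $j\Lambda/8+k/(3j)\ge\sqrt{k\Lambda/6}$.

Take $m=\lceil(\log n)^{1/\kappa}\rceil$ and $\Lambda=9b_1^2m^{2\kappa-1}$, where $b_1=\max(b,2)$. For $1\le k\le m$ we have $\sqrt{k\Lambda}/3\ge bk^\kappa$, and renormalising at most doubles the weights. So $\pi_{h,m}\in\Pi(\kappa,b,B)$. The deleted weights have squared norm at most $Ke^{-\sqrt{m\Lambda}/3}\le Kn^{-2}$, and Lemma \ref{lem:hell} gives $nd_H^2\to0$. Since $\Lambda\le K(\log n)^{2-1/\kappa}$, this proves Theorem \ref{thm:lower}.\qed

\subsection{Proof of Corollary \ref{cor:degree}}
The upper bound is \eqref{eq:close}. For the lower bound, let $\pi\in\Pi_m$ with $|\theta-\theta'|\ge h$, and put $\varepsilon=\min\{1,d_H(\pi,\pi')\}$. This number is positive by Theorem \ref{thm:threshold}(i), and $d_a\le\varepsilon$ at some $x$. Theorem \ref{thm:stab}, with $h_0=h/2$ and a large fixed $r$, gives $h\le K\{\varepsilon M(r)\}^{1/2}$. By \eqref{eq:M}, $M(r)\le e^{K\sqrt m}$.\qed

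\begin{thebibliography}{99}\small
\bibitem{batenkov} Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 015011.
\bibitem{borel} Borel, \'E. (1897). Sur les z\'eros des fonctions enti\`eres. \emph{Acta Math.} 20, 357--396. See also S. Lang, \emph{Introduction to Complex Hyperbolic Spaces}, Springer, 1987, Chapter VII.
\bibitem{czado} Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.
\bibitem{deresa24} Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119, 1044--1054.
\bibitem{deresa25} Deresa, N. W. and Van Keilegom, I. (2025). Semiparametric transformation models for survival data with dependent censoring. \emph{Ann. Inst. Statist. Math.} 77.
\bibitem{dhaen} D'Haen, M., Van Keilegom, I. and Verhasselt, A. (2024). Quantile regression under dependent censoring with unknown association. arXiv:2410.05069.
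\bibitem{fan} Fan, Y. and Liu, R. (2018). Partial identification and inference in censored quantile regression. \emph{J. Econometrics} 206, 1--38.
\bibitem{gonchar} Gonchar, A. A. (1972). A local condition of single-valuedness of analytic functions. \emph{Mat. Sb.} 89.
\bibitem{heckman} Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\bibitem{hiabu} Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. \emph{Statist. Neerlandica} 79.
\bibitem{jimenez} Jimenez, S. and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.
\bibitem{khovanskii} Khovanskii, A. (2014). \emph{Topological Galois Theory}. Springer.
\bibitem{lee} Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. \emph{Econometric Theory} 29, 905--919.
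\bibitem{nelsen} Nelsen, R. B. (2006). \emph{An Introduction to Copulas}, 2nd ed. Springer.
\bibitem{ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem{rivest} Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.} 79, 138--155.
\bibitem{schwarz} Schwarz, M., Jongbloed, G. and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. \emph{Canad. J. Statist.} 41, 291--303.
\bibitem{szasz} Sz\'asz, O. and Yeardley, N. (1958). The representation of an analytic function by general Laguerre series. \emph{Pacific J. Math.} 8, 621--633.
\bibitem{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem{tedesco} Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
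\bibitem{trefethen13} Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\bibitem{trefethen20} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915.
\bibitem{tsiatis} Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.
\bibitem{deketelaere} Van Keilegom, I. and Deketelaere, B. (2025). Quantile regression for interval censored data using an Enriched Laplace distribution. \emph{Electron. J. Statist.} 19, 54--86.
\bibitem{wang} Wang, A. (2012). On the nonidentifiability property of Archimedean copula models under dependent censoring. \emph{Statist. Probab. Lett.} 82, 621--625.
\bibitem{wong} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
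\bibitem{zheng} Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\end{thebibliography}

\end{document}
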